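# ERROR BOUNDS IN THE PRESENCE OF SHORT SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Wu and Ye gives an error bound for a lower semicontinuous (l.s.c.) inequality on a Banach space when no subgradient outside the solution set is short. We admit short subgradients in two ways. First, they are harmless where the function has enough negative curvature along a continuously embedded Hilbert space. For each continuous, scale-invariant trade-off between length and curvature we obtain an explicit constant. It is best possible when curvature is measured in the whole of a Hilbert space of dimension at least two. Second, on $R^n$ the remaining short subgradients need not be absent: if their graph has finite area in a scale-invariant metric, then a local error bound holds with any larger constant. There is a counterpart in infinite-dimensional Hilbert spaces. The second condition allows infeasible local minimizers to accumulate at the solution set. On a Hilbert space, every monotone pointwise test that guarantees a local error bound is shown to be, at low levels and up to constants, a case of the first condition.

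**AMS subject classifications.** 49J52, 90C26, 90C31

**Key words.** error bounds, proximal subgradients, negative curvature, best constants, exceptional sets

## 1. Introduction.

Let $X$ be a real Banach space and $f:X\to(-\infty,+\infty]$ an l.s.c. function. Put
$$S:=\{x\in X:f(x)\le0\},\qquad d_S(x):=\inf_{y\in S}\|x-y\|,\qquad f(x)_+:=\max\{f(x),0\}.$$
A *global error bound* with constant $\mu>0$ is the inequality
$$d_S(x)\le\mu f(x)_+\quad\forall x\in X.$$
A *local error bound* is the same inequality on $\{f<\epsilon\}$ for some $\epsilon>0$. A finite system $f_i\le0$, $g_j=0$, $x\in C$, with $f_i,|g_j|$ l.s.c. and $C$ closed, is covered by adding the indicator function of $C$ to $\max\{f_i,|g_j|\}$.

The subject began with Hoffman's theorem on linear systems [12]. Ioffe [14] obtained error bounds for Lipschitz systems from a lower bound on the Clarke subgradients outside $S$. Wu and Ye [16, Theorem 3.1] did so for l.s.c. functions and any abstract subdifferential $\partial_\omega$ with a fuzzy sum rule. They proved that if $\|\xi\|_*\ge\mu^{-1}$ whenever $\xi\in\partial_\omega f(x)$ and $0<f(x)<\epsilon$, then $d_S\le\mu f_+$ on $\{f<\epsilon/2\}$.

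Two later developments concern us. In the first, subgradients are replaced by the strong slope; see Azé and Corvellec [2], Fabian et al. [9], and the unified account of Cuong and Kruger [8]. This theory also contains characterizations of error bounds [8, 11], but for general $f$ they involve a nonlocal slope or $d_S$ itself. Its infinitesimal criteria exclude smooth critical points from the region tested. In the second, negative second-order derivatives take the place of long subgradients. This idea, and the use of a smooth variational principle for it, appear in Wu and Ye [17] and Huang and Ng [13]. The strict saddle condition of Ge et al. [10] is related. These hypotheses are imposed at every point of a region, so they exclude local minimizers from it.

We single out certain short subgradients, called *flat*, by means of an arbitrary continuous weight $w$, and prove the following.

* On any Banach space, the absence of flat subgradients gives $d_S\le K(w)\mu f_+$ with an explicit $K(w)$ (Theorem 3.1). Since $K(0)=1$, this contains [16, Theorem 3.1].
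* On $R^n$, a local error bound with any constant above $K(w)\mu$ holds as soon as the flat subgradients form a set of *finite area* (Theorem 4.2). The underlying estimate, Theorem 4.1, has a version in every Hilbert space.
* On a Hilbert space of dimension at least two, $K(w)$ is best possible for every $w$ (Theorem 5.1). On a Hilbert space, Theorem 3.1 also contains, at low levels and up to constants, every valid monotone pointwise test (Theorem 5.3). Theorem 4.2 applies to functions that fail all such tests.

Two consequences for a continuous $f$ of class $C^2$ outside $S$ show what is gained. Let $\kappa$ be the negative part of the bottom of the spectrum of $\nabla^2f$. On a Hilbert space,
$$\|\nabla f\|^2+f\kappa\ge1\ \text{ outside }S\quad\Longrightarrow\quad d_S\le\sqrt e\,f_+ .$$
On $R^n$, a local error bound holds with every constant greater than $\mu$ if
$$\int_{\{0<f<\epsilon,\ \|\nabla f\|<1/\mu\}}\Big(\frac1f+\|\nabla^2f\|\Big)^n dx<\infty .$$
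The theorem of Wu and Ye requires this domain of integration to be empty. To our knowledge the constants $K(w)$, the criteria with an exceptional set, and the classification of tests are new. For an individual function our conditions are sufficient but not necessary.

The tools come from elliptic equations. Comparison with radial functions is standard for viscosity solutions [7], and radial solutions that switch between a first-order and a second-order equation occur in Birindelli, Galise, and Ishii [3]. The argument of section 4, in which a test function is tilted and the contact points are measured, adapts the Alexandrov–Bakelman–Pucci method [6] and Jensen's lemma [7].

Section 2 defines flat pairs and $K(w)$. Section 3 treats functions without flat pairs, section 4 allows a small set of them, and section 5 proves the optimality statements.

We write $B$ and $\overline B$ for the open and closed unit balls of $X$, and set $d_\emptyset=+\infty$. The Hausdorff outer measure $\mathcal H^n$ is normalized to agree with Lebesgue measure on $R^n$, and $\alpha_n$ is the volume of the Euclidean unit ball. We fix $0<\epsilon,\delta\le\infty$ and $x_0\in X$, with $x_0\in S$ if $\delta<\infty$, and put
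$$U:=\{y\in X:\|y-x_0\|<\delta,\ 0<f(y)<\epsilon\}.$$

## 2. Flat pairs and weights.

The *strong slope* of $f$ at a point $y$ where $f$ is finite is
$$|\nabla f|(y):=\limsup_{z\to y}\frac{(f(y)-f(z))_+}{\|y-z\|}.$$
Let $H$ be a linear subspace of $X$ that is a Hilbert space under a norm $|\cdot|\ge\|\cdot\|$. Examples are $\{0\}$, any line, and $L^2[0,1]$ in $L^1[0,1]$. The notation $H=X$ means that $X$ is a Hilbert space and the two norms agree.

**DEFINITION 2.1.** *Let $f(y)$ be finite. A vector $\eta\in H$ belongs to $\partial^\pi_Hf(y)$ if, for some $M\ge0$,*
$$f(y+k)\ge f(y)+\langle\eta,k\rangle-\tfrac M2|k|^2\quad\text{for all }k\in H\text{ with }|k|\text{ small}.$$
*The infimum of these $M$ is denoted by $\kappa(y,\eta)$.*

*A* weight *is a continuous function $w:[0,1)\to[0,\infty)$. For $\mu>0$, a pair $(y,\eta)$ is* $(\mu,w)$-flat *if $0<f(y)<\infty$, $\eta\in\partial_H^\pi f(y)$, and*
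$$|\nabla f|(y)<\mu^{-1},\qquad|\eta|<\mu^{-1},\qquad\mu^2f(y)\,\kappa(y,\eta)\,w(\mu|\eta|)<1.\tag{2.1}$$

*Example* 2.1. If $H=X$, then $\partial_H^\pi f$ is the proximal subdifferential $\partial^\pi f$. In this case $|\nabla f|(y)\le\|\eta\|$, so the first inequality in (2.1) follows from the second. For $w=0$ the flat pairs are given by the proximal subgradients shorter than $\mu^{-1}$ outside $S$. If $f$ is $C^2$ near $y$, then $\eta=\nabla f(y)$ and
$$\kappa(y,\eta)=\max\Big\{0,\ -\inf_{\|k\|=1}\langle\nabla^2f(y)k,k\rangle\Big\}.$$

*Remark* 2.1. Proximal subgradients relative to the norm of $X$ would not serve in every Banach space. By Wang [15, Theorem 1.6], a space without martingale type 2 carries a Lipschitz concave function that has none at any point. This is the reason for introducing $H$.

The subdifferentials $\partial_\omega$ of [16, Definition 2.1] have the following properties. They contain $0$ at a local minimizer. For a convex function of Lipschitz rank $L$, their elements have norm at most $L$. Finally, if $g$ is Lipschitz near $y$, each element of $\partial_\omega(f+g)(y)$ is arbitrarily close to a set $\partial_\omega f(y_1)+\partial_\omega g(y_2)$ with $(y_1,y_2,f(y_1))$ arbitrarily close to $(y,y,f(y))$. The next comparison is known [2].

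**PROPOSITION 2.2.** *If $\|\xi\|_*\ge\mu^{-1}$ for all $y\in U$ and $\xi\in\partial_\omega f(y)$, then $|\nabla f|\ge\mu^{-1}$ on $U$. Hence, for any $H$ and $w$, no $(\mu,w)$-flat pair has $y\in U$.*

*Proof.* Suppose that $y\in U$ and $|\nabla f|(y)<L<\mu^{-1}$. Then $y$ is a local minimizer of $f+L\|\cdot-y\|$. The three properties give $y_1\in U$ and $\xi\in\partial_\omega f(y_1)$ with $\|\xi\|_*<\mu^{-1}$, a contradiction. $\square$

To a weight $w$ we attach the following functions on $[0,1)$:
$$W(s):=\int_0^s\tau w(\tau)\,d\tau,\qquad V(s):=\int_0^sw(\tau)e^{-W(\tau)}d\tau,$$
$$G(s):=sw(s)e^{-W(s)}-V(s),\qquad m(s):=\max_{[0,s]}G,\qquad u:=e^W(V+m),$$
$$b(s):=\exp\int_0^s\frac{u(\tau)}{1+\tau u(\tau)}\,d\tau .$$
Since $G(0)=0$, we have $m,u\ge0$. The last integrand is at most $\min\{u(\tau),1/\tau\}$, so $b$ extends continuously to $[0,1]$. Define
$$K(w):=b(1)\in[1,\infty).\tag{2.2}$$
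In particular $K(0)=1$.

We also put $r:=b'$ and $t(s):=b(s)-sr(s)$. These will be the radius and the height at which an extremal radial function has slope $s$.

**LEMMA 2.3.** *The functions $r$ and $t$ are continuous and locally of bounded variation on $[0,1)$, and the following hold.*

(i) *$r(0)=0$, $t(0)=1$, $t>0$, and $dt=-s\,dr$.*

(ii) *$r(s)=u(s)t(s)\ge s\,w(s)t(s)$.*

(iii) *$r(s_2)-r(s_1)\ge\int_{s_1}^{s_2}tw\,ds$ whenever $s_1\le s_2$.*

(iv) *If $s=0$ or $u(s)>sw(s)$, then $r$ has right derivative $t(s)w(s)$ at $s$.*

*Proof.* The functions $m$ and $u$ are continuous and nondecreasing, and $r=bu/(1+su)$, $t=b/(1+su)$. This gives the regularity and, together with $db=r\,ds$, statement (i). Statement (ii) follows from $u-sw=e^W(m-G)\ge0$.

As Stieltjes measures,
$$du=(1+su)w\,ds+e^W dm,\qquad dr=t\,du+u\,dt=t\,du-su\,dr.$$
Therefore
$$dr=tw\,ds+\frac{te^W}{1+su}\,dm,$$
which proves (iii). If $u(s)>sw(s)$, then $m(s)>G(s)$, so $m$ is constant near $s$. At the origin $G(s)=o(s)$, so $m(s)=o(s)$. In both cases (iv) follows from the last formula. $\square$

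## 3. Sufficient conditions on a Banach space.

The function $f(x)=\cos x$ on $R$ has critical points outside $S$, and yet $d_S\le\frac\pi2f_+$. Where $f'$ is small, the identity $f'^2-ff''=1$ makes the graph bend downward. The product $ff''$ is the natural measure of this bending: like the slope and the error bound constant, it is preserved by the dilations $f\mapsto\lambda f(\cdot/\lambda)$. The next theorem turns this observation into a general criterion.

**THEOREM 3.1.** *Let $f$ be l.s.c. on a Banach space $X$, let $H$ be as in section 2, let $w$ be a weight, and let $\mu>0$. Suppose that no $(\mu,w)$-flat pair $(y,\eta)$ has $y\in U$. Then*
$$d_S(x)\le K(w)\,\mu f(x)_+\quad\text{whenever }\|x-x_0\|<\delta/2\text{ and }f(x)<\epsilon .$$

We first show that a failure of the bound produces flat pairs. Part (ii) of the lemma, which says that it produces many, will be used in section 4.

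The proof uses the Borwein–Preiss principle [4] in the following form [5, Theorem 2.5.3]. Let $F$ be l.s.c. and bounded below on a Banach space, and let $F(v_0)<\inf F+\beta$. Then there are points $v,v_1,v_2,\dots$ with $\|v_i-v\|\le1$, and numbers $c_i\ge0$ with $\sum c_i=1$, such that $F(v)\le F(v_0)$ and $v$ minimizes $F+\beta\sum c_i\|\cdot-v_i\|^2$.

**LEMMA 3.2.** *Let $w$ be a weight, $K'>K(w)$, and $\lambda>1$. There are $\gamma,\Lambda>0$ depending only on $w,K',\lambda$, and a $\Lambda$-Lipschitz map $N:H\to H$, with the following property. Let $g$ be l.s.c. on $X$, with $g(0)=1$ and $g>0$ on $K'B$. Let $\mathcal P$ be the set of $(1,w)$-flat pairs $(y,\eta)$ of $g$ such that*
$$g(y)<\lambda,\qquad\|y\|+g(y)<K'.\tag{3.1}$$

(i) *$\mathcal P$ is nonempty.*

(ii) *If $H=X$, the closure of the set $\{\eta+N(y):(y,\eta)\in\mathcal P\}$ contains $\gamma\overline B$. If also $\dim X<\infty$, the set itself contains $\gamma\overline B$.*

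*Proof. Step 1: a radial test function.* For $\nu>0$ put $\tilde w:=w+\nu$. In this proof $b,r,t$ are the functions attached to $\tilde w$. As $\nu\downarrow0$, the functions of section 2 converge to those attached to $w$, uniformly on compact subsets of $[0,1)$. We can therefore fix $\theta\in(0,1)$, then $\nu>0$, and then $T\in(1,\lambda)$, so that
$$R:=Tb(\theta)/\theta<K'.$$

By Lemma 2.3, the function $Tr$ has an increasing inverse $\sigma:[0,Tr(\theta)]\to[0,\theta]$ of Lipschitz rank $\Lambda:=1/(T\nu t(\theta))$. Extend $\sigma$ to $[0,\infty)$ by the value $\theta$, and set
$$\psi(\rho):=\int_0^\rho\sigma,\qquad\phi:=T-\psi.$$
Then $\psi$ is convex, increasing, and $\theta$-Lipschitz. From $dt=-s\,dr$ we get $\phi(Tr(s))=Tt(s)$ for $s\le\theta$. Since $R=Tr(\theta)+Tt(\theta)/\theta$, it follows that $\psi(R)=T$ and that $\phi>0$ on $[0,R)$.

For $0\le\rho<R$ let $M(\rho):=1/\big(\phi(\rho)\tilde w(\sigma(\rho))\big)$. We have
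$$\sigma(\rho)\le M(\rho)\rho,\qquad\limsup_{\rho'\to\rho}\frac{\sigma(\rho')-\sigma(\rho)}{\rho'-\rho}\le M(\rho).\tag{3.2}$$
For $\rho\le Tr(\theta)$ these inequalities follow from Lemma 2.3(ii) and (iii). They persist beyond that point, where $\sigma$ is constant and $M$ increases.

Define $\Psi(h):=\psi(|h|)$ on $H$. Its gradient is $N(h):=\sigma(|h|)h/|h|$, with $N(0)=0$. For unit vectors $e,e'$ and $a,a'\ge0$,
$$|ae-a'e'|^2=(a-a')^2+aa'|e-e'|^2.$$
Since $\sigma$ is $\Lambda$-Lipschitz and $\sigma(0)=0$, this identity shows that $N$ is $\Lambda$-Lipschitz.

Let $0<\rho:=|h|<R$, and for $k\in H$ put $a:=\langle h,k\rangle/\rho$. Then
$$|h+k|=\rho+a+\frac{|k|^2-a^2}{2\rho}+o(|k|^2),$$
and (3.2) gives
$$\begin{aligned}\Psi(h+k)-\Psi(h)-\langle N(h),k\rangle&\le\frac{\sigma(\rho)}{2\rho}(|k|^2-a^2)+\frac{M(\rho)}2a^2+o(|k|^2)\\&\le\frac{M(\rho)}2|k|^2+o(|k|^2).\end{aligned}\tag{3.3}$$
The final estimate also holds at $h=0$, by the second inequality in (3.2).

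On $[0,\theta]$ the ratio $w/\tilde w$ has a maximum smaller than $1$. By uniform continuity we can choose $\gamma>0$ with $\gamma R<T-1$, $\theta+3\gamma<1$, and
$$w(s')\Big(\frac1{\tilde w(s)}+2\gamma T\Big)<1\quad\text{if }0\le s\le\theta,\ s'\ge0,\ |s'-s|\le3\gamma.\tag{3.4}$$

*Step 2: minimization.* Take $Z:=X$ for (i) and $Z:=\{0\}$ for (ii). Fix $p\in H$ with $|p|\le\gamma$, and fix $0<\beta\le\gamma$. On $Z\times H$, normed by $(\|z\|^2+|h|^2)^{1/2}$, consider the l.s.c. function
$$F(z,h):=g(z+h)_++\theta\|z\|+\Psi(h)-\langle p,h\rangle .$$
With $\ell:=\|z\|+|h|$, the Lipschitz property of $\psi$ gives
$$F(z,h)\ge g(z+h)_++\psi(\ell)-\gamma\ell.\tag{3.5}$$
For $\ell\ge R$, convexity gives $\psi(\ell)-\gamma\ell\ge(T-\gamma R)\ell/R>1$. Thus $F$ is bounded below, and $F(z,h)\le1$ implies $\ell<R$.

Since $F(0,0)=1$, the Borwein–Preiss principle provides a point $(z,h)$ with $F(z,h)\le1$ that minimizes
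$$(z',h')\mapsto F(z',h')+\beta\sum_ic_i\big(\|z'-z_i\|^2+|h'-h_i|^2\big),\tag{3.6}$$
where $\|z-z_i\|\le1$ and $|h-h_i|\le1$. If $\dim X<\infty$, then $F$ attains its minimum, and we take $\beta=0$ instead.

Put $y:=z+h$ and $\rho:=|h|$. Since $\|y\|\le\ell<R$, the function $g$ is positive near $y$. By (3.5),
$$0<g(y)\le1+\gamma R-\psi(\ell)<\psi(R)-\psi(\ell)\le\min\{\phi(\rho),\,R-\ell\}.\tag{3.7}$$
As $\phi(\rho)\le T<\lambda$, this proves (3.1).

*Step 3: the pair is flat.* Varying $h'$ alone in (3.6) and using (3.3), we obtain
$$\eta:=p-N(h)-2\beta\sum_ic_i(h-h_i)\in\partial_H^\pi g(y),\qquad\kappa(y,\eta)\le M(\rho)+2\beta .$$
Let $s:=\sigma(\rho)=|N(h)|$. Then $\big||\eta|-s\big|\le3\gamma$, so $|\eta|<1$. By (3.7) and (3.4),
$$g(y)\,\kappa(y,\eta)\,w(|\eta|)\le\Big(\frac1{\tilde w(s)}+2\gamma T\Big)w(|\eta|)<1.$$
If $Z=X$, varying $z'$ alone in (3.6) gives $|\nabla g|(y)\le\theta+2\beta<1$. In case (ii) we have $|\nabla g|(y)\le|\eta|<1$. Hence $(y,\eta)\in\mathcal P$ in both cases, which proves (i).

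In case (ii) we also have $y=h$, so $|\eta+N(y)-p|\le2\beta$. Here $\beta$ is arbitrarily small, and it is zero in finite dimensions. This proves (ii). $\square$

*Proof of Theorem* 3.1. Suppose that the bound fails at $x$. Then $f(x)>0$, and we can choose $K'>K(w)$ and $\lambda>1$ with $K'\mu f(x)<d_S(x)$ and $\lambda f(x)<\epsilon$. The function
$$g(v):=\frac{f(x+\mu f(x)v)}{f(x)}\tag{3.8}$$
satisfies the assumptions of Lemma 3.2. By (2.1), a pair $(y,\eta)$ is $(\mu,w)$-flat for $f$ exactly when $\big((y-x)/(\mu f(x)),\mu\eta\big)$ is $(1,w)$-flat for $g$. So $f$ has a flat pair with
$$f(y)<\epsilon,\qquad\|y-x\|+\mu f(y)<d_S(x).\tag{3.9}$$
If $\delta<\infty$, then $d_S(x)\le\|x-x_0\|<\delta/2$. Thus $y\in U$ in all cases, contrary to the hypothesis. $\square$

*Remark* 3.1. (i) For $H=\{0\}$ and $w=0$, Theorem 3.1 is the known slope criterion [2, 8]. By Proposition 2.2 it contains both versions of [16, Theorem 3.1]. By (3.9), only points with $\mu f(y)<d_S(y)$ need to be tested, a refinement known for the slope criterion [8].

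(ii) If $m$ is replaced by $0$ in section 2, then $b=e^{-W}+sV$, and (2.2) becomes
$$K_1(w):=\lim_{s\uparrow1}\big(e^{-W(s)}+V(s)\big).$$
Lemma 2.3 remains true except for the inequality in (ii), and (iv) then holds at every $s$. That inequality served only to bound the term containing $|k|^2-a^2$ in (3.3), which vanishes when $\dim H=1$. So for $\dim H=1$, Theorem 3.1 holds with $K_1(w)$ in place of $K(w)$.

Two families of weights lead to simple constants.

**COROLLARY 3.3.** *Let $f$ be l.s.c. on a Hilbert space $X=H$, and let $\mu,a,c>0$. In each of the following cases, $d_S(x)\le K\mu f(x)_+$ whenever $\|x-x_0\|<\delta/2$ and $f(x)<\epsilon$.*

(i) *For all $y\in U$ and $\eta\in\partial^\pi f(y)$, either $\|\eta\|\ge\mu^{-1}$ or $\mu^2f(y)\kappa(y,\eta)\ge a$. Here*
$$K=e^{-1/(2a)}+\frac1a\int_0^1e^{-s^2/(2a)}ds\le1+\frac1{2a}.$$

(ii) *For all $y\in U$ and $\eta\in\partial^\pi f(y)$, we have $\|\eta\|^2+cf(y)\kappa(y,\eta)\ge\mu^{-2}$. Here*
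$$K=\begin{cases}c^{\,c/(2c-2)}&\text{if }c\le2\quad(\sqrt e\text{ if }c=1),\\[1mm] \sqrt\pi\;\Gamma(1+\frac c2)\big/\Gamma(\frac{1+c}2)&\text{if }c\ge2.\end{cases}$$

*Proof.* The hypotheses exclude flat pairs for $w=1/a$ and for $w(s)=c/(1-s^2)$, respectively. For a $C^1$ weight,
$$G'=se^{-W}(w'-sw^2).$$

In case (i) we have $G'\le0$, so $m=0$ and $K(w)=K_1(w)$. This is the stated number. The upper estimate follows from $b'=V\le s/a$.

In case (ii), $G'$ has the sign of $2-c$. If $c\ge2$, then $m=0$ and $e^{-W}=(1-s^2)^{c/2}$. So $K(w)=c\int_0^1(1-s^2)^{c/2-1}ds$, a beta integral with the stated value. If $c\le2$, then $m=G$ and $u=sw$, so
$$\log K(w)=\int_0^1\frac{cs\,ds}{1+(c-1)s^2}=\frac{c\log c}{2(c-1)},$$
with the value $1/2$ at $c=1$. $\square$

*Remark* 3.2. For a smooth function in the plane, the inequality $\|\nabla f\|^2-f\Delta f\ge1$ outside $S$ implies (ii) with $c=2$ and $\mu=1$. The resulting bound $d_S\le2f_+$ is Ahlfors' form of the Schwarz lemma [1] at the center of a disc.

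*Example* 3.1. Let $f(x)=|1-\|x\|^2|$ on a Hilbert space, an analogue of [16, Example 3.1] that is smooth outside $S$. Since $\nabla f(0)=0$, the slope criterion gives no global bound. However, $\|\nabla f\|^2+2f\kappa\ge4$ outside $S$. Corollary 3.3(ii) gives $d_S\le f$, with equality at $0$.

*Example* 3.2. Let $f(x)=x^2\sin(1/x)$ on $R$, with $f(0)=0$. Critical points with positive values accumulate at $x_0=0$. Outside $S$,
$$f'^2+f\kappa\ge f'^2-ff''=1-x\sin(2/x)+2x^2\sin^2(1/x)\ge1-|x|.$$
For $w(s)=1/(1-s^2)$ we have $K_1(w)=\pi/2$. Remark 3.1(ii), with $\delta\downarrow0$, yields
$$\limsup_{x\to0,\ f(x)>0}\frac{d_S(x)}{f(x)}\le\frac\pi2.$$
The points $x=(2k\pi+\pi/2)^{-1}$ show that equality holds.

## 4. Sufficient conditions with an exceptional set.

A local minimizer $y$ with $0<f(y)<\infty$ gives the flat pair $(y,0)$ for every $\mu$ and $w$, so Theorem 3.1 cannot admit it. Lemma 3.2(ii) shows, however, that a small set of flat pairs cannot destroy the error bound. In this section $H=X\ne\{0\}$, and $X\times X$ carries its Hilbert norm.

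**THEOREM 4.1.** *For every weight $w$ and every $K'>K(w)$ there is $\gamma_0>0$, depending only on $w$ and $K'$, with the following property. Let $f$ be l.s.c. on a Hilbert space $X$, let $\mu>0$ and $0<f(x)<\infty$, and set*
$$\mathcal F(x):=\Big\{\Big(\frac{y-x}{\mu f(x)},\mu\eta\Big):(y,\eta)\text{ is }(\mu,w)\text{-flat},\ f(y)<2f(x),\ \|y-x\|<K'\mu f(x)\Big\}.$$
*Then $d_S(x)\le K'\mu f(x)$ in each of the following cases:*

(a) *$\dim X=n$ and $\mathcal H^n(\mathcal F(x))<\alpha_n\gamma_0^n$.*

(b) *$\dim X=\infty$ and $\mathcal F(x)$ is covered by finitely many sets of diameter at most $\gamma_0$.*

*Proof.* Take $\gamma,\Lambda,N$ from Lemma 3.2 with $\lambda=2$, and put $\gamma_0:=\gamma/(1+\Lambda)$. The map
$$Q(v,\zeta):=\frac{\zeta+N(v)}{1+\Lambda}$$
is $1$-Lipschitz from $X\times X$ to $X$. Suppose that $d_S(x)>K'\mu f(x)$. Then Lemma 3.2 applies to the function (3.8), and $\mathcal P\subseteq\mathcal F(x)$.

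If $\dim X=n$, then $Q(\mathcal F(x))\supseteq\gamma_0\overline B$. Hence $\mathcal H^n(\mathcal F(x))\ge\alpha_n\gamma_0^n$, and (a) fails.

If $\dim X=\infty$, the closure of $Q(\mathcal F(x))$ contains $\gamma_0\overline B$, and so it contains infinitely many points at mutual distance $\sqrt2\,\gamma_0$. Under (b) this closure would be a finite union of sets of diameter at most $\gamma_0$. So (b) fails. $\square$

On $R^n$ the conditions at the various points $x$ follow from a single one. Give the space $R^n\times(0,\infty)\times R^n$ of triples $(y,t,\eta)$ the Riemannian metric
$$\frac{\|dy\|^2}{\mu^2t^2}+\frac{dt^2}{t^2}+\mu^2\|d\eta\|^2.$$
It is invariant under the dilations $(y,t,\eta)\mapsto(\lambda y,\lambda t,\eta)$. We call its $n$-dimensional Hausdorff outer measure *area* and denote it by $\mathcal A$.

**THEOREM 4.2.** *Let $f$ be l.s.c. on Euclidean $R^n$, let $w$ be a weight, and let $\mu>0$. Suppose that the set*
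$$\Sigma:=\{(y,f(y),\eta):y\in U,\ (y,\eta)\text{ is }(\mu,w)\text{-flat}\}$$
*has finite area. Then for every $K'>K(w)$ there is $\epsilon'\in(0,\epsilon]$ such that*
$$d_S(x)\le K'\mu f(x)_+\quad\text{whenever }\|x-x_0\|<\delta/2\text{ and }f(x)<\epsilon'/2 .$$
*If $\mathcal A(\Sigma)<\alpha_n(\gamma_0/2)^n$, with $\gamma_0$ as in Theorem 4.1, one can take $\epsilon'=\epsilon$. In that case the bound is global when $\epsilon=\delta=\infty$.*

*Proof.* The set function $E\mapsto\mathcal A(\Sigma\cap E)$ is a finite measure on Borel sets. The sets $\{t<\epsilon'\}$ decrease to the empty set as $\epsilon'\downarrow0$. So there is $\epsilon'\in(0,\epsilon]$ with
$$\mathcal A(\Sigma\cap\{t<\epsilon'\})<\alpha_n(\gamma_0/2)^n .$$
We show that any such $\epsilon'$ works.

Suppose that the bound fails at $x$. Then $f(x)>0$, and each $y$ in the definition of $\mathcal F(x)$ satisfies $\|y-x\|<d_S(x)$ and $0<f(y)<\epsilon'$. As in the proof of Theorem 3.1, $y\in U$. Thus $\mathcal F(x)$ lies in the image of $\Sigma\cap\{t<2f(x)\}$ under
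$$(y,t,\eta)\mapsto\Big(\frac{y-x}{\mu f(x)},\mu\eta\Big).$$
On the open set $\{t<2f(x)\}$ the differential of this map has norm at most $2$. The map is therefore locally $2$-Lipschitz there, and
$$\mathcal H^n(\mathcal F(x))\le2^n\mathcal A(\Sigma\cap\{t<\epsilon'\})<\alpha_n\gamma_0^n.$$
Theorem 4.1(a) now gives the bound at $x$, a contradiction. $\square$

For $w=0$ no curvature enters the definition of $\Sigma$. The hypothesis of Wu and Ye makes $\Sigma$ empty, while Theorem 4.2 asks only that its area be finite. For smooth functions the area is controlled by an integral.

**COROLLARY 4.3.** *Let $f$ be l.s.c. on $R^n$ and of class $C^2$ on an open set containing $U$. Put $E:=\{y\in U:\|\nabla f(y)\|<\mu^{-1}\}$. If*
$$\int_E\Big(\frac1{f(y)}+\|\nabla^2f(y)\|\Big)^ndy<\infty,$$
*then for every $\mu'>\mu$ there is $\epsilon'>0$ such that $d_S(x)\le\mu'f(x)_+$ whenever $\|x-x_0\|<\delta/2$ and $f(x)<\epsilon'$.*

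*Proof.* For $w=0$, the set $\Sigma$ is the image of $E$ under $y\mapsto(y,f(y),\nabla f(y))$. On $E$ the differential of this map has norm at most $2/(\mu f)+\mu\|\nabla^2f\|$. The area formula gives $\mathcal A(\Sigma)<\infty$, and Theorem 4.2 applies with $K(0)=1$. $\square$

*Example* 4.1. Choose a smooth $\chi$ with compact support in $(-1,1)^2$ such that $|\chi|\le1$ and $\chi(v)=-v_1+\|v\|^2$ near $0$. On $R^2$ let
$$f(y):=y_1+\sum_{k\ge2}8^{-k}\chi\big(8^k(y_1-2^{-k}),\,4^ky_2\big).$$
The terms of the sum are supported in disjoint rectangles, $f$ is Lipschitz, and $S=\{y_1\le0\}$. The points $(2^{-k},0)$ are strict local minimizers outside $S$, and they converge to $0\in S$.

Take $\mu=1$, $w=0$, and $\epsilon=\delta=\infty$. Flat pairs occur only over the rectangles. Over the $k$th rectangle, $\Sigma$ lies in the surface parametrized by $v\in(-1,1)^2$ through
$$y=(2^{-k}+8^{-k}v_1,\ 4^{-k}v_2),\quad t=2^{-k}+8^{-k}(v_1+\chi),\quad\eta=(1+\partial_1\chi,\ 2^{-k}\partial_2\chi).$$
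The differentials $dy_1/t$, $dy_2/t$, $dt/t$, and $d\eta_2$ are $O(2^{-k})$, while $d\eta_1$ is bounded. Every $2\times2$ minor is thus $O(2^{-k})$, and so is the area of the surface.

Hence $\mathcal A(\Sigma)<\infty$, and Theorem 4.2 gives a local error bound with every constant greater than $1$. The constant $1$ itself fails, since $f<y_1=d_S$ somewhere in each rectangle. So the strict inequality $K'>K(w)$ in Theorem 4.2 cannot be dropped.

*Remark* 4.1. Finiteness of the area cannot be replaced by any rate of divergence. Let $t_k\downarrow0$, let $f=t_k$ on the $k$th of a sequence of disjoint open balls of radii $kt_k$, and let $f=0$ elsewhere. There is no local error bound. For $\mu=1$ the $k$th ball contributes the area $\alpha_nk^n$, whatever $t_k$ is. If $t_k$ decreases fast enough, $\mathcal A(\Sigma\cap\{t>\tau\})$ grows as slowly as we please as $\tau\downarrow0$.

## 5. Best constants and pointwise tests.

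We keep the assumption $H=X\ne\{0\}$ and turn to the optimality of Theorem 3.1. Dividing $f$ by $\mu$ shows that, for the constant, it is enough to consider $\mu=1$.

**THEOREM 5.1.** *Let $X$ be a Hilbert space of dimension at least two and let $w$ be a weight. The concave $1$-Lipschitz function*
$$f(y):=\min_{0\le s\le1}\{b(s)-s\|y\|\}$$
*has no $(1,w)$-flat pair, and $f(0)=1$, $d_S(0)=K(w)$. Hence the constant in Theorem 3.1 cannot be lowered on $X$.*

*Proof.* Since $b$ is nondecreasing, $f(0)=1$. Since $(b/s)'=-t/s^2<0$, we have $f(y)>0$ exactly when $\|y\|<b(1)$. So $d_S(0)=K(w)$.

Suppose that $(y,\eta)$ is flat. Put $\rho:=\|y\|$, and let $s$ attain the minimum defining $f(y)$. Then $f\le b(s)-s\|\cdot\|$, with equality at $y$, so $\eta$ is a proximal subgradient of $-s\|\cdot\|$ at $y$. It follows that $y=\rho e$ and $\eta=-se$ for some unit vector $e$, and that $\rho>0$ if $s>0$. In particular $s=\|\eta\|<1$.

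The minimality of $s$ gives $\rho=r(s)$; for $s=0$ this follows from $r(0)-\rho\ge0$. Hence $f(y)=t(s)$. Write $t,w,\kappa$ for $t(s),w(s),\kappa(y,\eta)$. We show that $tw\kappa\ge1$, which contradicts flatness.

Suppose first that $s>0$ and $u(s)=sw$. Then $\rho=swt$. For $k\perp y$,
$$f(y+k)\le t-s\big(\sqrt{\rho^2+\|k\|^2}-\rho\big).$$
So $\kappa\ge s/\rho$, that is, $tw\kappa\ge1$.

Otherwise Lemma 2.3(iv) applies, and $b(s+a)=b(s)+\rho a+\frac12twa^2+o(a^2)$ as $a\downarrow0$. For $M>\kappa$ and small $a>0$,
$$\begin{aligned}t-\frac{sa}M-\frac{a^2}{2M}&\le f\Big(y+\frac aMe\Big)\le b(s+a)-(s+a)\Big(\rho+\frac aM\Big)\\&=t-\frac{sa}M-\frac{a^2}M+\frac{tw}2a^2+o(a^2).\end{aligned}$$
Thus $twM\ge1$. Letting $M\downarrow\kappa$ completes the proof. $\square$

*Remark* 5.1. In particular, the constants in Corollary 3.3 are best possible in dimension at least two. With $m$ replaced by $0$, the second case of the proof applies at every $s$, so $K_1(w)$ is best possible on $R$. For l.s.c. functions satisfying $\|\eta\|^2+f\kappa\ge1$ outside $S$, the best constant is therefore $\pi/2$ on the line and $\sqrt e$ in every higher dimension.

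One may ask whether another pointwise hypothesis, perhaps of higher order, reaches further than Theorem 3.1. Under two monotonicity assumptions it does not.

**DEFINITION 5.2.** *A* monotone pointwise test *on a Hilbert space $X$ is a property, called* passing at $x$, *of l.s.c. functions $f$ at points $x$ with $0<f(x)<\infty$, subject to the following conditions.*

($\tau_1$) *If $f$ passes at $x$, $g(x)=f(x)$, and $g\le f$ near $x$, then $g$ passes at $x$.*

($\tau_2$) *Let $M\ge0$, $t'\ge t>0$, and $\|\eta'\|\ge\|\eta\|$. If $t+\langle\eta,\cdot-x\rangle-\frac M2\|\cdot-x\|^2$ passes at $x$, then $t'+\langle\eta',\cdot-x'\rangle-\frac M2\|\cdot-x'\|^2$ passes at $x'$, for every $x'\in X$.*

A fixed lower bound on the strong slope is such a test, as is one on the norms of the Fréchet or proximal subgradients. So is the absence of flat pairs for a constant weight. Tests that become weaker at lower levels, such as Łojasiewicz inequalities, are excluded by ($\tau_2$).

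**THEOREM 5.3.** *For a monotone pointwise test on a Hilbert space $X\ne\{0\}$, the following statements are equivalent.*

(a) *Every l.s.c. function with $S\neq\emptyset$ that passes at all points where $0<f<\infty$ has a local error bound.*

(b) *There are $\mu,\epsilon>0$ such that, whenever an l.s.c. function $f$ passes at $y$ and $f(y)<\epsilon$, no pair $(y,\eta)$ is $(\mu,w)$-flat for the weight $w\equiv1$.*

*Proof.* Theorem 3.1 with $\delta=\infty$ shows that (b) implies (a).

Suppose that (b) fails, and for each $k\ge1$ use its failure with $\mu=2k$ and $\epsilon=1/k$. We obtain a function that passes at a point where its value is $t_k\in(0,1/k)$, and that has there a proximal subgradient of norm $s_k<1/(2k)$. The inequality of Definition 2.1 holds for it with some $M_k$ such that $t_kM_k<1/(4k^2)$. By ($\tau_1$) the corresponding paraboloid passes at that point. By ($\tau_2$), every paraboloid with Hessian $-M_kI$ passes at each point where its value is at least $t_k$ and its gradient has norm at least $s_k$.

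Fix a unit vector $e$ and put $x_k:=3ke$. The balls $B_k:=x_k+kt_kB$ are disjoint. Define
$$f(x):=2t_k-s_k\|x-x_k\|-\tfrac{M_k}2\|x-x_k\|^2\quad\text{for }x\in B_k,$$
and $f:=0$ elsewhere. Then $f>t_k$ on $B_k$, and $f$ is l.s.c.

Let $x=x_k+\rho e'\in B_k$, with $\rho\ge0$ and $\|e'\|=1$. Near $x$,
$$f\le2t_k-s_k\langle e',\cdot-x_k\rangle-\tfrac{M_k}2\|\cdot-x_k\|^2,$$
with equality at $x$. At $x$ this paraboloid has value greater than $t_k$ and gradient norm $s_k+M_k\rho\ge s_k$. So it passes at $x$, and by ($\tau_1$) so does $f$.

Thus $f$ passes wherever it is positive. But $f(x_k)=2t_k\to0$ and $d_S(x_k)/f(x_k)\ge k/2$. Hence (a) fails. $\square$

The function of Example 4.1 has local minimizers at arbitrarily small positive levels. By Theorem 5.3 it fails every monotone pointwise test that guarantees a local error bound, although Theorem 4.2 applies to it.
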